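# A Near-Optimal Robustness Measure of Transient Stability under Operational Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuating generation and demand can drive a power grid past its angle and frequency limits even when it is transiently stable. Existing certificates give a disturbance level that is safe, but do not say how far it is from the level the grid really tolerates. In this paper, we bound this exact margin from both sides for the nonlinear swing equations. An explicit Lyapunov function gives a robust region of attraction and a disturbance bound for every connected lossless network, with no linear matrix inequality to satisfy. A disturbance larger by an explicit factor violates the constraints. For identical machines and angle limits up to $\pi/2$, the factor tends to $\sqrt{7/3}<1.53$ as the damping decreases. It is below $2$ when the modal damping ratios are at most $23\%$, whatever the size, topology and loading of the network. Under heavy damping it grows linearly with the damping ratio, and we prove that polynomial growth is unavoidable for efficient certificates unless P = NP.

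**Index Terms:** Power systems, transient stability, input-to-state stability, Lyapunov methods, computational complexity.

## I. Introduction

Renewable generation and large computational loads expose the grid to persistent power fluctuations. These continue while the grid recovers from a fault, and protective relays may act if a frequency or a line angle leaves its permitted range. An operator therefore needs a set of fault-cleared states and a disturbance level for which this cannot happen. The operator also needs to know how conservative that level is.

Aolaritei, Lee, Vu and Turitsyn [1] posed the first question in terms of local input-to-state stability (LISS). Their main result [1, Theorem 2] gives a disturbance bound, provided that a linear matrix inequality (LMI) is feasible. The same authors obtained a small-gain certificate for trajectories starting at equilibrium [2]. Other approaches use safety bounds and invariant sets [3], [4], or strict Lyapunov functions that give LISS without an LMI for angles below $\pi/2$ [5]. Recent work on periodic loads derives limits from the linearized grid [6], or from expansions of the nonlinear response to a given waveform [7]. To our knowledge, no earlier certificate for the nonlinear multi-machine system is proved to lie within a size-independent factor of the exact margin.

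This paper makes three contributions.

- First, we remove the LMI hypothesis from [1, Theorem 2]. Theorem 1 gives an explicit invariant set and disturbance bound for all inertias, dampings and constraints considered there. The hypothesis is restrictive: under proportional damping, it fails as soon as one mode has a damping ratio of $10\%$ or less.
- Second, we prove that the new bound is *optimal up to an explicit factor among all certificates*, Lyapunov-based or not. This is our main result, Theorem 2. By contrast, the bounds of [1] and [2] can be smaller than ours by arbitrarily large factors.
- Third, we show that a constant factor is out of reach under heavy damping. Approximating the exact margin of $n$ identical machines within a factor $n^{1/18}$ is NP-hard (Theorem 3).

Several ingredients are classical. Adding a position–velocity cross term to the energy is standard for damped second-order equations [8], [9] and for power systems [5], [10]. Critical levels are computed by convex programs on the faces of a polytope in [1] and [11]. Escape along a time-reversed relaxation comes from large deviation theory [12], which is applied to line failures in [13]. Quartic penalties are a familiar device in hardness proofs [14].

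Section II presents the model and defines the exact margin. Section III constructs the certificate. Section IV proves its near-optimality and the hardness result. Section V compares it with [1] and [2], and Section VI concludes.

## II. Power System Model

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_S^2=v^TSv$ for $S\succeq0$, and $\mathbf e_i$ for the unit vectors. The extreme eigenvalues of a matrix are $\lambda_{\min}$ and $\lambda_{\max}$.

### A. Swing equation model

Consider a connected lossless network with $n$ machines, an infinite bus at angle zero, and line set $\mathcal E$. Let $E$ be the incidence matrix without the row of the infinite bus, so that $E^T$ is injective. The post-fault dynamics are

$$M\ddot\theta+D\dot\theta=P-EY\sin(E^T\theta)+\eta(t).$$

Here $M=\operatorname{diag}(m_i)$, $D=\operatorname{diag}(d_i)$ and $Y=\operatorname{diag}(y_k)$ are positive definite, $P$ contains the power injections, and $\eta$ is a measurable disturbance.

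Let $\varphi=E^T\theta$ be the line angles, and let $\theta^*$ be an equilibrium with $|\varphi_k^*|<\pi/2$ for all $k$. Put $q=\theta-\theta^*$, $\omega=\dot q$, $x=(q,\omega)$, $z=E^Tq$, and

$$f_k(z_k)=\sin(\varphi_k^*+z_k)-\sin\varphi_k^*,\qquad u_k(z_k)=\int_0^{z_k}f_k,\qquad U(q)=\sum_k y_ku_k(z_k).$$

The model becomes

$$M\ddot q+D\dot q+\nabla U(q)=\eta. \tag{1}$$

Its energy is $\mathcal H(x)=\frac12\|\omega\|_M^2+U(q)$. The Hessian of $U$ at the origin is $L=EY\operatorname{diag}(\cos\varphi^*)E^T\succ0$.

The operational constraints are $x\in\mathcal P\times\mathcal S$, where

$$\mathcal P=\{q:|\varphi_k|\le\bar\varphi_k\ \forall k\},\qquad \mathcal S=\{\omega:|\omega_i|\le\bar\omega_i\ \forall i\},$$

with $|\varphi_k^*|<\bar\varphi_k\le\pi-|\varphi_k^*|$ and $\bar\omega_i>0$. The formulation in [1] is the case $\bar\varphi_k\ge\pi/2$.

### B. Problem formulation

Given weights $w_i>0$, we measure disturbances by

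$$|\eta|_w^2=\sum_i\eta_i^2/w_i,\qquad \|\eta\|_{\mathcal L_\infty}=\operatorname*{ess\,sup}_{t\ge0}|\eta(t)|_w .$$

The choice $w_i=1$ gives the norm used in the proof of [1, Theorem 2].

A *certificate* consists of a set $\mathcal X\subseteq\mathcal P\times\mathcal S$ containing the origin and a number $\bar\eta$ such that, for every $x(0)\in\mathcal X$:

1. $x(t)\to0$ if $\eta=0$;
2. $x(t)\in\mathcal X$ for all $t\ge0$ if $\|\eta\|_{\mathcal L_\infty}\le\bar\eta$.

**Definition 1.** The *exact margin* $\eta^\star$ is the supremum of all $r$ such that every solution of (1) with $x(0)=0$ and $\|\eta\|_{\mathcal L_\infty}\le r$ stays in $\mathcal P\times\mathcal S$.

Every certificate has $\bar\eta\le\eta^\star$. We seek one for which $\eta^\star/\bar\eta$ is provably small.

Let $\gamma=\min_i d_i/m_i$ and $\underline d=\min_i d_i/w_i$. Our guarantee involves three dimensionless numbers:

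$$\kappa=\frac1{\gamma\underline d}\max_i\frac{d_i^2}{m_iw_i},\qquad
\zeta=\frac12\sqrt{\gamma\,\lambda_{\max}(L^{-1}D)},\qquad
s=\max\Big\{1,\ \max_k\frac{\bar\varphi_k-|\varphi_k^*|}{\pi/2-|\varphi_k^*|}\Big\}.$$

The number $\kappa\ge1$ measures heterogeneity. It equals $1$ when $m_i$, $d_i$ and $w_i$ are all proportional to the machine ratings, and in particular for identical machines. If $D=\gamma M$, then $\zeta$ is the damping ratio of the slowest mode, which is the largest modal damping ratio. Finally, $1\le s\le2$, and $s=1$ when all $\bar\varphi_k\le\pi/2$.

### C. Bounds on the potential energy

Call a polytope $\mathcal Q=\{q:|\varphi_k|\le\vartheta_k\ \forall k\}$ *admissible* if $|\varphi_k^*|<\vartheta_k\le\bar\varphi_k$ and $\vartheta_k<\pi-|\varphi_k^*|$. Let $\mathcal Q_0$ be the one with $\vartheta_k=\min\{\bar\varphi_k,\pi/2\}$. For an admissible $\mathcal Q$, or for $\mathcal Q=\mathcal P$, define the critical energy

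$$h(\mathcal Q)=\min\Big\{\min_{\partial\mathcal Q}U,\ \min_i\tfrac12m_i\bar\omega_i^2\Big\}.$$

The sector bounds of [1] degenerate when a line is heavily loaded. We instead compare the restoring force with the potential, which gives a constant independent of the loading.

**Lemma 1.**

(i) For every admissible $\mathcal Q$ there are $p,\tau>0$ such that

$$q^T\nabla U(q)\ge p\,U(q),\qquad \|q\|_D^2\le2\tau U(q)\qquad\text{for all }q\in\mathcal Q. \tag{2}$$

(ii) On $\mathcal Q_0$, the function $U$ is convex, $U\ge\frac13q^TLq$, and (2) holds with $p=3/2$ and $\tau=6\zeta^2/\gamma$.

(iii) $h(\mathcal P)\le s^3h(\mathcal Q_0)$.

*Proof.* (i) We have $f_k=2\sin(z_k/2)\cos((\varphi_k+\varphi_k^*)/2)$ and $|\varphi_k|+|\varphi_k^*|<\pi$. Hence $f_k/z_k$ and $u_k/z_k^2$ extend to positive continuous functions on the compact range of $z_k$. Since $E^T$ is injective, (2) follows.

(ii) Convexity holds because $\cos\varphi_k\ge0$. Fix $q\in\mathcal Q_0$ and let $g(t)=\cos(\varphi_k^*+tz_k)$. Then

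$$z_kf_k=z_k^2\int_0^1g(t)\,dt,\qquad u_k=z_k^2\int_0^1(1-t)g(t)\,dt .$$

The function $g$ is concave and nonnegative on $[0,1]$, so $g(t)/(1-t)$ is nondecreasing. In particular $g(t)\ge(1-t)g(0)$, which gives $u_k\ge\frac13z_k^2\cos\varphi_k^*$. This yields the bound on $U$ and the value of $\tau$.

The polynomial $(3t-1)(1-t)$ has zero integral on $[0,1]$ and changes sign once, from negative to positive. Therefore

$$2z_kf_k-3u_k=z_k^2\int_0^1(3t-1)(1-t)\,\frac{g(t)}{1-t}\,dt\ge0,$$

which gives $p=3/2$.

(iii) For $\lambda\in[1,2]$ and $t\in[0,1]$ we have $g(\lambda t)\le\lambda g(t)$. If $|\varphi_k^*+\lambda tz_k|\le\pi/2$, this follows from concavity and $g(0)\ge0$. Otherwise this modulus lies in $(\pi/2,3\pi/2)$, and $g(\lambda t)<0$. Consequently $U(\lambda q)\le\lambda^3U(q)$ for $q\in\mathcal Q_0$.

Let $q$ minimize $U$ on $\partial\mathcal Q_0$. Either $q\in\partial\mathcal P$, or $|\varphi_k|=\pi/2$ for some $k$. In the second case $|z_k|\ge\pi/2-|\varphi_k^*|$, so

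$$|\varphi_k^*+sz_k|=\pi/2+(s-1)|z_k|\ge\bar\varphi_k.$$

In both cases $\lambda q\in\partial\mathcal P$ for some $\lambda\in[1,s]$, and the claim follows. ∎

Every interior point of $\mathcal P$ lies in an admissible polytope. Thus $U$ increases strictly along rays from the origin inside $\mathcal P$, and the origin is its only critical point in the interior of $\mathcal P$.

## III. Transient Stability Analysis

### A. An explicit Lyapunov function

Fix an admissible $\mathcal Q$ and constants $p,\tau$ satisfying (2). Choose $\epsilon$ such that

$$0<\epsilon\le\frac{\gamma}{2+p},\qquad \delta:=\sqrt{\frac{\epsilon\tau}{2p}}<1. \tag{3}$$

This is always possible. Put $\alpha=(1-\delta)\epsilon p$ and

$$V(x)=\tfrac12\|\omega+\epsilon q\|_M^2+U(q).$$

**Lemma 2.** Whenever $q\in\mathcal Q$, solutions of (1) satisfy

$$\dot V\le-\alpha V+\frac{|\eta|_w^2}{2(1-\delta)\underline d}, \tag{4}$$

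$$\|\omega\|_M^2\le2\,(1+\epsilon^2\tau/\gamma)\,V. \tag{5}$$

*Proof.* Let $v=\omega+\epsilon q$ and $B=D-\epsilon M$, so that $0\prec B\preceq D$. Then $M\dot v=-B\omega-\nabla U+\eta$, and

$$\dot V=-\|v\|_B^2+\epsilon v^TBq-\epsilon q^T\nabla U+v^T\eta .$$

By (2),

$$\epsilon v^TBq\le\epsilon\|v\|_B\sqrt{2\tau U}=2\delta\|v\|_B\sqrt{\epsilon pU}\le\delta\big(\|v\|_B^2+\epsilon pU\big).$$

Hence $\dot V\le-(1-\delta)(\|v\|_B^2+\epsilon pU)+v^T\eta$. The first condition in (3) gives $B\succeq\frac12D+\frac{\epsilon p}2M$. Therefore

$$\dot V\le-\alpha V-\frac{1-\delta}2\|v\|_D^2+v^T\eta\le-\alpha V+\frac{\eta^TD^{-1}\eta}{2(1-\delta)},$$

which implies (4). Since $M\preceq D/\gamma$,

$$\|\omega\|_M\le\|v\|_M+\epsilon\|q\|_M\le\|v\|_M+\epsilon\sqrt{\tau/\gamma}\,\sqrt{2U}.$$

The Cauchy–Schwarz inequality gives (5). ∎

### B. Robust stability under operational constraints

Define

$$V_{\max}=\min\Big\{\min_{\partial\mathcal Q}U,\ \min_i\frac{m_i\bar\omega_i^2}{2(1+\epsilon^2\tau/\gamma)}\Big\},\qquad
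\mathcal X=\{x:q\in\mathcal Q,\ V(x)\le V_{\max}\}.$$

For $\mathcal Q=\mathcal Q_0$, the set $\mathcal X$ is convex, and $V_{\max}$ is found by at most $2|\mathcal E|$ convex programs, one for each face.

**Theorem 1.** The set $\mathcal X$ and the bound

$$\bar\eta=(1-\delta)\sqrt{2\epsilon p\,\underline d\,V_{\max}} \tag{6}$$

form a certificate. If $x(0)\in\mathcal X$ and $\|\eta\|_{\mathcal L_\infty}\le\bar\eta$, then

$$V(x(t))\le e^{-\alpha t}V(x(0))+(1-e^{-\alpha t})\,V_{\max}\frac{\|\eta\|_{\mathcal L_\infty}^2}{\bar\eta^2}. \tag{7}$$

In particular, (1) is LISS: for these states and inputs, $\|x(t)\|\le C\big(e^{-\alpha t/2}\|x(0)\|+\|\eta\|_{\mathcal L_\infty}\big)$ with a constant $C$.

*Proof.* By (5), $\mathcal X\subseteq\mathcal P\times\mathcal S$. Integrating (4) gives (7) for as long as $q(t)\in\mathcal Q$.

Suppose $V(x(0))<V_{\max}$. Then (7) gives $U(q(t))\le V(x(t))<V_{\max}$, so $q(t)$ never reaches $\partial\mathcal Q$. The solution therefore stays in $\mathcal X$.

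If $V(x(0))=V_{\max}$, apply this argument to $\lambda x(0)$ with $0<\lambda<1$, where $V$ is strictly smaller, and let $\lambda\to1$. Solutions depend continuously on the initial state and $\mathcal X$ is closed, so invariance follows again.

Finally, on $\mathcal X$ the function $V$ lies between two positive multiples of $\|x\|^2$. Thus (7) implies the last estimate, and convergence for $\eta=0$. ∎

## IV. Robustness Measure of Transient Stability

### A. Near-optimality of the certificate

From now on we take $\mathcal Q=\mathcal Q_0$, the constants of Lemma 1(ii), and

$$\zeta_0=\min\{\zeta,\tfrac12\},\qquad \epsilon=\frac{2\gamma}7\Big(\frac{\zeta_0}{\zeta}\Big)^2. \tag{8}$$

Then $\delta=2\zeta_0/\sqrt7$, so (3) holds. The following is the main result of the paper.

**Theorem 2.** For every network and all constraints of Section II, the bound (6) satisfies

$$\bar\eta\ \le\ \eta^\star\ \le\ \sqrt{2\kappa\gamma\underline d\;h(\mathcal P)}\ \le\ K\bar\eta, \tag{9}$$

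where

$$K=\sqrt{\frac{7\kappa s^3}{3}}\times\begin{cases}\dfrac1{1-\zeta},&\zeta\le\frac12,\\[2mm]4\zeta,&\zeta\ge\frac12.\end{cases}$$

*Proof.* The first inequality follows from Theorem 1.

For the second, we construct a disturbance that violates the constraints. Write $h=h(\mathcal P)$. Choose a boundary point $x_b$ of $\mathcal P\times\mathcal S$ with $\mathcal H(x_b)=h$, of the form $(q_b,0)$ or $(0,\bar\omega_i\mathbf e_i)$. For $0<\sigma<1$, solve the weakly damped equation

$$M\ddot{\hat q}+\sigma D\dot{\hat q}+\nabla U(\hat q)=0,\qquad (\hat q(0),-\dot{\hat q}(0))=(1-\sigma)x_b.$$

Its energy starts below $h$ and does not increase. Hence $\hat q$ stays in a compact subset of the interior of $\mathcal P$, and $\|\dot{\hat q}\|_M^2\le2h$. The origin is the only critical point of $U$ there. By LaSalle's principle, there is $T\ge2$ with $\|(\hat q(T),\dot{\hat q}(T))\|\le\sigma$.

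The reversed curve $\tilde q(t)=\hat q(T-t)$ solves (1) on $[0,T]$ with $\tilde\eta=(1+\sigma)D\dot{\tilde q}$. This input satisfies

$$|\tilde\eta|_w^2\le(1+\sigma)^2\max_i\frac{d_i^2}{m_iw_i}\,\|\dot{\tilde q}\|_M^2\le(1+\sigma)^2\,2\kappa\gamma\underline d\,h .$$

The state of $\tilde q$ starts within $\sigma$ of the origin and ends at $(1-\sigma)x_b$. Add a smooth correction, supported in $[0,1]\cup[T-1,T]$, so that the state starts at $0$ and ends at $(1+\sigma)x_b$. The correction and its first two derivatives can be bounded by $C\sigma$, with $C$ independent of $\sigma$ and $T$.

Since $\nabla U$ is globally Lipschitz, the corrected curve solves (1) with an input $\tilde\eta+O(\sigma)$. Its endpoint lies outside $\mathcal P\times\mathcal S$, because this set is convex and has the origin in its interior. Letting $\sigma\to0$ proves the second inequality.

For the third, (8) gives $\epsilon^2\tau/\gamma\le\frac{24}{49}\zeta_0^2\le\frac{12}{49}\zeta_0$. Therefore

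$$\frac{1-\delta}{\sqrt{1+\epsilon^2\tau/\gamma}}\ge1-\Big(\frac2{\sqrt7}+\frac6{49}\Big)\zeta_0\ge1-\zeta_0 .$$

Since $V_{\max}\ge h(\mathcal Q_0)/(1+\epsilon^2\tau/\gamma)$, we obtain

$$\bar\eta\ge(1-\zeta_0)\,\frac{\zeta_0}{\zeta}\sqrt{\tfrac67\,\gamma\underline d\;h(\mathcal Q_0)} .$$

Lemma 1(iii) completes the proof. ∎

The exact margin concerns only trajectories that start at equilibrium, while $\bar\eta$ protects all of $\mathcal X$. In a lightly damped grid, this wider protection therefore costs little.

**Corollary.** Suppose that $\kappa=1$, all $\bar\varphi_k\le\pi/2$, and $\zeta\le0.23$. Then the convex set $\mathcal X$ is invariant under all disturbances with $\|\eta\|_{\mathcal L_\infty}\le\eta^\star/2$. It contains every state with $q\in\mathcal P$ and $\mathcal H(x)\le h(\mathcal P)/(1+\zeta)^2$.

*Proof.* Here $\mathcal Q_0=\mathcal P$ and $K\le\sqrt{7/3}/0.77<2$. Moreover, $\epsilon\sqrt{\tau/\gamma}\le0.7\zeta$. The triangle inequality gives

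$$\sqrt{2V}\le\sqrt{2\mathcal H}+\epsilon\|q\|_M\le(1+0.7\zeta)\sqrt{2\mathcal H}.$$

The inclusion follows from $V_{\max}\ge h(\mathcal P)/(1+0.49\zeta^2)$ and $(1+0.7\zeta)\sqrt{1+0.49\zeta^2}\le1+\zeta$. ∎

### B. Limits of efficient certification

For large $\zeta$, the factor $K$ grows linearly. We now show that any efficient method must lose a power of $\zeta$. An instance is given by the graph and by rational $Y$ and $\theta^*$, which determine $P$.

**Theorem 3.** Consider networks with $m_i=d_i=w_i=\bar\omega_i=1$ and $\bar\varphi_k=\pi/2$, and let $C$ be any constant. Unless P = NP, no polynomial-time algorithm always returns a number in $[\eta^\star/K',\eta^\star]$ with $K'=Cn^{1/18}$. The same holds with $K'=C(1+\zeta)^{1/9}$.

*Proof.* We reduce from the following form of MAX-CUT, which is NP-complete [15]. Given a simple graph with $N$ vertices and edge set $\mathcal F$, and an integer $0\le\ell<N^2$, is there $\sigma\in\{\pm1\}^N$ such that at most $\ell$ edges have ends of equal sign? We may assume that $N$ is large. All implied constants below are absolute.

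The network will contain $N$ slowly moving groups of machines. One nearly saturated line will be overloaded only when their angles encode a good cut.

*Step 1: an encoding by cosines.* Let $\psi(t)=1-\cos t$, $\rho=N^{-100}$, $A=16(\ell+1)^3$, and

$$G(\xi)=A\sum_{i=1}^N\Big(\frac{\psi(\xi_i/2)}{\psi(\rho/2)}-1\Big)^2+\sum_{\{i,l\}\in\mathcal F}\frac{\psi((\xi_i+\xi_l)/2)}{\psi(\rho)} .$$

In a yes-instance, $G(\rho\sigma)\le\ell$ for a suitable $\sigma$. We claim that in a no-instance, $G(\xi)\ge\ell+\frac34$ whenever $\|\xi\|_\infty\le1$.

Suppose $G(\xi)<\ell+1$, and put $\varrho=1-\frac1{4(\ell+1)}$. Then $\psi(\xi_i/2)\ge\varrho\,\psi(\rho/2)$ for all $i$. The identity

$$\psi(2t)=4\psi(t)-2\psi(t)^2 \tag{10}$$

expresses $\psi(2t)$ as a concave increasing function of $\psi(t)\in[0,1]$ that vanishes at zero. Hence $\psi(\xi_i)\ge\varrho\,\psi(\rho)$, and in particular $\xi_i\ne0$. At least $\ell+1$ edges have $\xi_i\xi_l>0$, and each contributes at least $\varrho$ to $G$. This proves the claim.

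Expanding the squares with (10) gives

$$AN-G(\xi)=\sum_jc_j\,\psi(\lambda_j(\xi)),\qquad c_j\neq0,\qquad \sum_j|c_j|=O(AN\rho^{-4})=O(N^{407}). \tag{11}$$

The linear forms $\lambda_j$ are $\xi_i$ and $\xi_i/2$ for each vertex, and $(\xi_i+\xi_l)/2$ for each edge.

*Step 2: the network.* Put $\beta=N^{-408}$, $\mu=\beta^{-4}$ and $\Delta=N\beta^2(AN-\ell-\frac38)$. Note that $0<\Delta=o(1)$. The network has four parts.

- *Stars.* Each vertex $i$ has a star of $\mu$ machines, including a hub, with lines of capacity $\beta^{-2}$. The hub represents the form $\xi_i$.
- *Midpoints.* The form $\xi_i/2$ is represented by a machine tied by unit lines to hub $i$ and to the infinite bus. The form $(\xi_i+\xi_l)/2$ is represented by a machine tied by unit lines to hubs $i$ and $l$. All star and midpoint machines have $\theta^*=0$.
- *Ring.* Four machines $b,a,a',b'$, in this order, form a cycle of unit lines with the infinite bus. Their equilibrium angles are $\theta_a^*=-\theta_{a'}^*=\pi/4-\Delta/2$ and $\theta_b^*=-\theta_{b'}^*=-1/2$.
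- *Weak lines*, which we define next.

Let $L_R$ be the $4\times4$ matrix $L$ of the ring alone, and let $g=L_R^{-1}(\mathbf e_a-\mathbf e_{a'})$. With $k_1=\cos\frac12$ and $k_2=\cos(\theta_a^*+\frac12)>\frac14$,

$$g_a=-g_{a'}=\Big(2\sin\Delta+\frac{k_1k_2}{k_1+k_2}\Big)^{-1},\qquad g_b=-g_{b'}=\frac{k_2}{k_1+k_2}\,g_a .$$

Thus $g_a$, $g_b$ and the eigenvalues of $L_R$ lie between positive absolute constants. For each $j$, let $r=a$ if $c_j>0$ and $r=b$ otherwise. Tie the machine $j$ representing $\lambda_j$ to both $r$ and $r'$, by lines of capacity

$$y_j=\frac{N\beta^2c_j}{2g_r\sin\theta_r^*}>0 .$$

By (11), $\sum_jy_j=O(\beta)$. To obtain rational data, round $\theta_a^*$ and then the $y_j$ within $\beta^3$. This adds only $O(N^2\beta^3)$ to the error in (15) below, so we omit it from the notation. The network has $n=\Theta(N\mu)=\Theta(N^{1633})$ machines and is built in polynomial time.

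Every machine is joined to the infinite bus by a path of at most three lines with $y_k\cos\varphi_k^*\ge\frac14$. Hence

$$\|q\|_\infty^2\le12\,q^TLq,\qquad \zeta^2\le3n. \tag{12}$$

*Step 3: the angle of line $aa'$.* Let $\eta_{\rm no}=1/(N\sqrt n)\le\beta^2$. Consider a solution with $x(0)=0$ on a finite interval $[0,T]$ on which $q\in\mathcal P$ and $\|\eta\|\le\eta_{\rm no}$. All suprema in this step are over that interval.

By (8) and (12), $\epsilon\ge1/(42n)$, so (4) gives $V=O(N^{-2})$. Then (5), (12) and Lemma 1(ii) give

$$\|\omega\|=O(1/N),\qquad \|q\|_\infty=O(1/N),\qquad z_k=O(\beta)\ \text{ on star lines}. \tag{13}$$

All lines other than $aa'$ have $|\varphi_k^*|<1.29$. So every constraint holds strictly, except possibly $\theta_a-\theta_{a'}\le\pi/2$.

Let $\xi_i(t)$ be the mean of $q$ over star $i$. By (13), hub $i$ has angle $\xi_i+O(\beta)$, and $|\dot\xi_i|\le\|\omega\|/\sqrt\mu=O(\beta^2)$.

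We use the following linear estimate with $S=2$ and $S=L_R$. If $\ddot v+\dot v+Sv=F+e$ and $v(0)=\dot v(0)=F(0)=0$, then

$$\sup\|v-S^{-1}F\|=O\big(\sup\|\dot F\|+\sup\|e\|\big). \tag{14}$$

Indeed, $(v-S^{-1}F,\dot v)$ starts at zero and solves a uniformly exponentially stable linear system with input $(-S^{-1}\dot F,e)$.

At a midpoint $j$, with the convention $\xi_l=0$ for the infinite bus, the two unit lines carry a total flow

$$2\cos\Big(\frac{\xi_i-\xi_l}2\Big)\sin(q_j-\lambda_j)+O(\beta)=\big(2+O(N^{-2})\big)(q_j-\lambda_j)+O(\beta).$$

The weak lines and the disturbance contribute $O(\beta)$. Apply (14) with $S=2$ and $F=2\lambda_j(\xi)$, and absorb the term $O(N^{-2})\sup|q_j-\lambda_j|$ into the left side. Thus $q_j=\lambda_j(\xi)+O(\beta)$ at midpoints as well as at hubs.

Consequently, the ring angles $q_R$ satisfy $\ddot q_R+\dot q_R+L_Rq_R=F+e$, where

$$F_r=\sum_{j\text{ tied to }r}y_j\big[\sin(\lambda_j(\xi)-\theta_r^*)+\sin\theta_r^*\big],\qquad
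\|e\|=O\big(\|q_R\|^2+\beta\|q_R\|+\beta^2\big).$$

Here $F(0)=0$, $F=O(\beta)$ and $\dot F=O(\beta^3)$. Since $\|q_R\|=O(1/N)$, a first use of (14) gives $q_R=O(\beta)$. A second use gives $q_R=L_R^{-1}F+O(\beta^2)$, and so $q_a-q_{a'}=g^TF+O(\beta^2)$.

The terms odd in $\lambda_j$ cancel between $r$ and $r'$. Therefore

$$g^TF=\sum_j2y_jg_r\sin\theta_r^*\;\psi(\lambda_j)=N\beta^2\big(AN-G(\xi)\big).$$

By the choice of $\Delta$,

$$\theta_a-\theta_{a'}-\frac\pi2=N\beta^2\Big(\ell+\frac38-G(\xi)\Big)+O(\beta^2). \tag{15}$$

*Step 4: the gap.* In a no-instance, (15) is negative. Hence there is no first time at which a constraint becomes active, and $\eta^\star\ge\eta_{\rm no}$.

In a yes-instance, choose a smooth ramp $\chi(t)$ that increases from $0$ to $1$ in finite time, vanishes near $t=0$, and satisfies $\mu|\ddot\chi+\dot\chi|\le1$. Let $\Phi_i(q)$ be the sum of the components of $\nabla U$ over star $i$. At each machine of that star, apply the disturbance

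$$\rho\sigma_i(\ddot\chi+\dot\chi)+\Phi_i(q)/\mu ,$$

and apply none elsewhere. This feedback generates a continuous signal $\eta(t)$ with $\eta(0)=0$. Summing (1) over each star gives $\xi=\rho\sigma\chi$.

Put $\eta_{\rm yes}=N^3\rho/\sqrt n<\eta_{\rm no}$. At most $N$ unit lines and two weak lines leave each star. While Step 3 applies, we therefore have $\Phi_i=O(N\rho)$ and

$$\|\eta\|=O(N^{3/2}\rho/\sqrt\mu)=O(N^2\rho/\sqrt n)<\eta_{\rm yes}.$$

By continuity, $\|\eta\|<\eta_{\rm yes}$ for as long as $q$ remains in $\mathcal P$, and for a short time afterwards. But $q$ cannot remain in $\mathcal P$ until $\chi=1$, because (15) would then be positive. Switching the input off just after the exit shows that $\eta^\star\le\eta_{\rm yes}$.

Finally, $\eta_{\rm no}/\eta_{\rm yes}=N^{96}$. By (12), both $n^{1/18}$ and $(1+\zeta)^{1/9}$ are $O(N^{91})$. An algorithm with either guarantee would therefore decide MAX-CUT. ∎

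## V. Comparison with Earlier Certificates

In this section $w_i=1$. Let $\underline a_k$ be a lower bound on $f_k(z_k)/z_k$ for $|\varphi_k|\le\bar\varphi_k$. In our notation, the condition $R\preceq0$ of [1] asks for $\Pi\succ0$ and diagonal $\Lambda\succeq0$, $\Gamma\succ0$ such that

$$2x^T\Pi\dot x+2(z-f)^T\Lambda\dot z-2\sum_k\Gamma_k(f_k-z_k)(f_k-\underline a_kz_k)\le0 \tag{16}$$

for all $x$ and all $f\in\mathbb R^{|\mathcal E|}$. Here $\dot x=(\omega,-M^{-1}(D\omega+EYf))$ and $\dot z=E^T\omega$. Theorem 2 of [1] requires the strict version.

**Lemma 3.** Let $D=\gamma M$, $\bar\varphi_k\ge\pi/2$ for all $k$, and $\nu^2=\lambda_{\max}(M^{-1}EYE^T)$. If $\gamma<(1-\sqrt{2/\pi})\,\nu$, then (16) is infeasible. In particular, it is infeasible if some mode has a damping ratio of at most $10\%$.

*Proof.* Put $r=\sqrt{2/\pi}$. Each $\underline a_k$ is at most the mean of the cosine over $[|\varphi_k^*|,\pi/2]$, so $\underline a_k\le r^2$.

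If (16) holds, its Hermitian extension is nonpositive on complex vectors. Let $q$ be a real eigenvector for $\nu^2$, and take

$$\Omega=\sqrt r\,\nu,\qquad \omega=\mathrm i\Omega q,\qquad f=(r-\mathrm i\gamma\Omega/\nu^2)\,z .$$

Then $\dot x=\mathrm i\Omega x$, so the first term of (16) has zero real part. The second has real part $2\gamma r\,z^T\Lambda z\ge0$. The third has real part

$$2\sum_k\Gamma_kz_k^2\Big[(1-r)(r-\underline a_k)-\frac{r\gamma^2}{\nu^2}\Big]\ge2r\Big[(1-r)^2-\frac{\gamma^2}{\nu^2}\Big]z^T\Gamma z>0,$$

a contradiction. The last claim holds because all natural frequencies are at most $\nu$ and $1-r>0.2$. ∎

When the LMI is feasible, its bound can still be much smaller than (6). The bound in [1, Theorem 2] is the product of $\lambda_{\min}(-R)/(2\|\Pi H\|)$, where $H=[0\ \ M^{-1}]^T$, and the radius of a ball about the origin contained in the constraints. Evaluate (16) at $\omega=0$ and $f_k=z_k\cos\varphi_k^*$, with $q$ the lowest eigenvector of $L$. This shows that the first factor is at most $\lambda_{\min}(L)$, so the bound is at most $\lambda_{\min}(L)\min_i\bar\omega_i$. On an unloaded path of $n$ identical machines with unit lines and fixed limits, this is $O(n^{-2})$, whereas (6) is of order $n^{-1}$.

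For a numerical illustration, consider the single machine $\ddot q+\gamma\dot q+\sin q=\eta$, with $\bar\varphi=\pi/2$, $\bar\omega=\pi$ and $\gamma\le1$. Here $h(\mathcal P)=V_{\max}=1$, and Theorem 2 gives

$$\sqrt{6/7}\,\big(1-\gamma/\sqrt7\big)\,\gamma=\bar\eta\ \le\ \eta^\star\ \le\ \sqrt2\,\gamma .$$

The small-gain program of [2] certifies a level $\bar u$ only if $\bar u<\bar z/J-(\bar z-\sin\bar z)$ for some $\bar z\in(0,\pi]$. Here $J$ is the $\mathcal L_1$ norm of the linearized impulse response. It is at least the gain $1/\gamma$ at unit frequency. Since $\bar z-\sin\bar z\ge\bar z^3/12$ on $[0,\pi]$, we get $\bar u\le\frac43\gamma^{3/2}$. That certificate therefore captures a vanishing fraction of the exact margin as $\gamma\to0$. The table evaluates these formulas.

| Damping ratio | Bound of [1] | Bound of [2] | Our $\bar\eta$ | Upper bound on $\eta^\star$ |
|---|---|---|---|---|
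| 10% | infeasible | ≤ 0.120 | 0.171 | 0.283 |
| 5% | infeasible | ≤ 0.043 | 0.089 | 0.142 |
| 1% | infeasible | ≤ 0.0038 | 0.0183 | 0.0283 |

We do not claim that (6) exceeds the earlier bounds on every instance. Theorem 2 guarantees that no valid bound exceeds it by more than the factor $K$.

## VI. Conclusion

We gave a robust transient stability certificate that exists for every connected lossless network and lies within an explicit factor of the exact disturbance margin. In lightly damped grids of similar machines, that margin is determined, up to a small constant, by the damping and the least energy on the constraint boundary. Under heavy damping, approximating it even within a small power of the network size is NP-hard.

The optimality statement concerns disturbances that may act at every machine and are bounded in a weighted Euclidean norm. Theorem 1 also covers separate bounds at each bus, by enclosing them in an ellipsoid, but Theorem 2 does not give the same factor for them. We leave that case open, together with the best exponent of $\zeta$ achievable in polynomial time, which lies between $1/9$ and $1$ unless P = NP.
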